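\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\Oh}{\mathcal O}

\title{Polynomial-Time EF1 Orientations of Goods\\ for Four Agents or Valuations of Polynomial Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orientation gives each indivisible good to an agent for whom it is relevant. Deligkas, Eiben, Goldsmith and Korchemna proved that an EF1 orientation exists for all monotone valuations. Their time bound is linear in the number of different values that a valuation takes, which can be exponential. They asked whether polynomial time is possible, even for three agents.

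We give two algorithms for monotone valuations in the value-oracle model. The first works for any number of agents and replaces the number of values by the \emph{height} of a valuation, a parameter that is never larger and can be exponentially smaller. It takes polynomial time for supermodular valuations, minima of additive functions, and submodular valuations with curvature bounded away from one, provided that the values are integers of polynomial bit length. The second algorithm takes polynomial time for up to four agents with arbitrary monotone valuations. It remains polynomial for any fixed number of agents if the agent lists with at least four members form a laminar family. The unrestricted problem with five or more agents remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When goods cannot be split, some envy between the agents who share them may be unavoidable. A standard response is to ask for \emph{envy-freeness up to one item} (EF1): an agent may prefer another bundle to their own, but the preference must vanish once a suitable item is taken out of that bundle~\citep{Lipton,Budish}. For monotone valuations, the envy-cycle elimination algorithm of \citet{Lipton} finds such an allocation in polynomial time.

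That algorithm may hand an item to someone who has no use for it. \emph{Orientations}, studied on graphs by \citet{CFKS}, rule this out by letting agents receive only items that are relevant to them. \citet{DEGK} showed that this requirement is compatible with EF1 for all monotone valuations. With $n$ agents and $m$ items, their algorithm takes time $\Oh(mn^3r)$, where $r\le 2^m$ is the largest number of different values taken by a valuation. They left open whether polynomial time suffices, and pointed out that this was unknown already for three agents.

The factor $r$ appears because items do not stay allocated. Suppose that agent $2$ holds an item $b$ that is relevant only to agents $2$ and $3$. If agents $1$ and $2$ exchange bundles to remove mutual envy, then $b$ has to be taken back. Placing $b$ again may lead agents $2$ and $3$ to exchange bundles, which in turn frees the items of agent $2$ that agent $3$ cannot use. Every exchange raises some agent's value, so the process ends, but the gains may be tiny. We show two ways to limit the number of exchanges: make every exchange produce a large gain, or keep the bundles inside a small family of sets.

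\subsection{Our contribution}
All valuations in this paper are monotone and are accessed by value queries. The sets of relevant items are part of the input.

Our first result improves the general bound. The \emph{height} of a valuation is the length of a longest sequence of bundles in which each bundle beats the previous one even after losing any one of its items. We compute an EF1 orientation in time $\Oh(mn^2(m+n)h)$, where $h$ is the largest height of a valuation (Theorem~\ref{thm:height}). Thus $r$ is replaced by $h\le r$, at the cost of a factor $1+m/n$. The gap between the two parameters can be exponential: an additive valuation can have $r=2^m$, while its height is always $\Oh(m^2\log m)$. The new ingredient is a reassignment lemma. It shows that whenever an item cannot be placed directly, the bundles can be permuted so that the item is placed and its recipient gains a full step of height.

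For any number of agents and any pattern of relevance, this gives polynomial time for supermodular valuations, for minima of additive functions, and for submodular valuations with curvature bounded away from one, when the values are integers of polynomial bit length (Corollary~\ref{cor:sensitive}). For nondecreasing quasi-concave functions of a constant number of additive features, the bound does not depend on the size of the values (Corollary~\ref{cor:features}).

Our second result assumes nothing about the valuations beyond monotonicity. We compute an EF1 orientation in time $\Oh(m^2)$ for three agents and $\Oh(m^7)$ for four agents, which answers the three-agent question of \citet{DEGK}. More generally, call the set of agents to whom an item is relevant its \emph{agent list}. If the lists with at least four members form a laminar family, and every two agents share at most $d\ge1$ different lists, then the time is $(mn)^{\Oh(d^2)}$ (Theorem~\ref{thm:lists}). Lists with two or three members may overlap all other lists freely. The algorithm arranges the items of each such list on a circle, and uses a fixed-point argument to ensure that every agent always holds an arc of it.

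We do not obtain a polynomial-time algorithm for all monotone instances. Section~\ref{sec:discussion} describes what is left.

\subsection{Related Work}
The closest work is that of \citet{DEGK}, and we know of no later improvement of their general bound. They also obtain polynomial time for a constant number of relevant items or of local item-types per agent, for identical valuations, and when \emph{all} agent lists form a laminar family. We use their operation of permuting bundles and then discarding irrelevant items. If all valuations are additive the problem is easy, since round-robin~\citep{CKMPSW} still gives EF1 when agents pass once no relevant item is left for them. \citet{CFKS} show that EFX orientations need not exist and that deciding their existence is NP-complete. \citet{SWL} study proportional and equitable orientations, and show that EF1 orientations of chores need not exist.

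Under an additive valuation, deleting the best item of a bundle removes at least a $1/m$ fraction of its value. \citet{HMZ} and \citet{LT} use this slack to compute EF1 allocations with charity, under budget and generalized assignment constraints, by local search with multiplicative gains. Our estimates of the height rest on the same kind of inequality. The reassignment lemma starts from the top trading cycles procedure~\citep{SS}.

Our second algorithm draws on connected fair division. \citet{Bilo} proved that a path of items has a connected EF1 allocation for up to four agents, and \citet{Igarashi} extended this to any number of agents. From \citet{Bilo} we borrow the up-to-one valuation, and the discretization of the argument of \citet{Su} in which a knife can cover an item. Matching agents to pieces through a doubly stochastic matrix goes back to \citet{Gale}. We need a three-agent version in which the agents already hold bundles and nobody may become worse off. Bundles of a simple shape are also used to bound a search by \citet{LKM}, in a learning model without relevance constraints.

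\section{Preliminaries}
\label{sec:prelims}
There is a set $N$ of $n$ agents and a set $A$ of $m\ge2$ items. Agent $i$ has a \emph{monotone} valuation $\V_i\colon 2^A\to\mathbb R_{\ge0}$, that is, $\V_i(\emptyset)=0$ and $\V_i(S)\le\V_i(T)$ whenever $S\subseteq T$. A \emph{partial allocation} $\pi=(\pi_i)_{i\in N}$ consists of disjoint bundles of items. It is an \emph{allocation} if the bundles cover $A$. In running times, a value query and a comparison of two values each count as one step.

For a valuation $\V$, put $\V^-(\emptyset)=0$ and $\V^-(S)=\min_{a\in S}\V(S\setminus\{a\})$ for $S\neq\emptyset$.

\begin{definition}[EF1]
A partial allocation $\pi$ is EF1 if $\V_i(\pi_i)\ge\V_i^-(\pi_j)$ for all $i,j\in N$.
\end{definition}

\paragraph{Relevant items.}
Item $a$ is \emph{relevant} to agent $i$ if $\V_i(S\setminus\{a\})<\V_i(S)$ for some set $S$. We write $A_i$ for the set of these items, so $\V_i(S)=\V_i(S\cap A_i)$ for all $S$. The \emph{agent list} of $a$ is $N_a=\{i: a\in A_i\}$, which we assume to be nonempty. The \emph{group} of a list $\tau$ is the set $A^\tau=\{a:N_a=\tau\}$.

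\begin{observation}
\label{obs:minus}
For every agent $i$ and all $S,T\subseteq A$:
\begin{enumerate}
\item[(a)] if $S\subseteq T$, then $\V_i^-(S)\le\V_i^-(T)$;
\item[(b)] if $|T\setminus S|\le1$, then $\V_i^-(T)\le\V_i(S)$;
\item[(c)] if $T\cap A_i=\emptyset$, then $\V_i^-(S\cup T)\le\V_i^-(S)$.
\end{enumerate}
\end{observation}
\begin{proof}
Always $\V_i^-\le\V_i$. For (a), let $T\ne\emptyset$ and let $a$ attain the minimum for $T$. Whether or not $a\in S$, we have $\V_i^-(S)\le\V_i(S\setminus\{a\})\le\V_i(T\setminus\{a\})$. For (b), delete the item of $T\setminus S$ if there is one. For (c), both sides are zero if $S=\emptyset$, and otherwise we delete the item that attains the minimum for $S$.
\end{proof}

\paragraph{Orientations.}
A (partial) allocation is a (partial) \emph{orientation} if $\pi_i\subseteq A_i$ for every $i$. Both of our algorithms modify a partial EF1 orientation by the following operation.

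\begin{definition}[Insertion]
Let a set $\tau$ of agents hold disjoint bundles $(C_j)_{j\in\tau}$ that are EF1 among these agents, and let $P$ be a set of further items. An \emph{insertion} of $P$ is a partition $(X_j)_{j\in\tau}$ of $P$ into possibly empty sets, together with a permutation $\sigma$ of $\tau$, such that
\begin{equation}
\label{eq:insertion}
\V_i(C_{\sigma(i)}\cup X_{\sigma(i)})\ \ge\ \max\bigl\{\V_i(C_i),\ \V_i^-(C_j\cup X_j)\bigr\}
\qquad\text{for all } i,j\in\tau .
\end{equation}
It is \emph{strict} if moreover $\V_i(C_{\sigma(i)}\cup X_{\sigma(i)})>\V_i(C_i)$ whenever $\sigma(i)\ne i$.
\end{definition}

Let $\pi$ be a partial EF1 orientation, let $P\subseteq A^\tau$ consist of unallocated items, and take an insertion of $P$ into $(\pi_j)_{j\in\tau}$. To \emph{apply} it, we set
\[
\pi'_i=(\pi_{\sigma(i)}\cup X_{\sigma(i)})\cap A_i\quad (i\in\tau),\qquad \pi'_i=\pi_i\quad(i\notin\tau).
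\]
Items removed by the intersection are \emph{released} and become unallocated. No item of $P$ is released, and nothing is released if $\sigma$ is the identity.

\begin{observation}[cf.\ \citealp{DEGK}]
\label{obs:apply}
The result $\pi'$ is a partial EF1 orientation, and $\V_i(\pi'_i)\ge\V_i(\pi_i)$ for all $i\in N$.
\end{observation}
\begin{proof}
Intersecting with $A_i$ does not change the value for $i$, so no agent's value decreases. Hence the EF1 conditions towards the unchanged bundles still hold. Every other new bundle is a subset of $\pi_j\cup X_j$ for some $j\in\tau$. By Observation~\ref{obs:minus}(a), it suffices to show $\V_i(\pi'_i)\ge\V_i^-(\pi_j\cup X_j)$. For $i\in\tau$ this is~\eqref{eq:insertion}. For $i\notin\tau$, no item of $X_j$ is relevant to $i$, so $\V_i^-(\pi_j\cup X_j)\le\V_i^-(\pi_j)\le\V_i(\pi_i)$.
\end{proof}

\section{EF1 orientations for valuations of small height}
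\label{sec:height}
In this section the number of agents and the agent lists are unrestricted. We bound the running time in terms of the following parameter, and then estimate the parameter for several classes of valuations.

\begin{definition}[Height]
A \emph{chain} for a valuation $\V$ is a sequence of sets $S_1,\dots,S_p\subseteq A$, not necessarily nested, with $\V^-(S_{t+1})>\V(S_t)$ for all $t<p$. The \emph{height} of $\V$ is the largest number of sets in a chain.
\end{definition}

Values increase strictly along a chain, so the height is at most the number of different values of $\V$.

\begin{theorem}
\label{thm:height}
For monotone valuations of height at most $h$, an EF1 orientation can be computed in time $\Oh(mn^2(m+n)h)$. Within the same time, any partial EF1 orientation can be turned into a complete one in which no agent is worse off.
\end{theorem}

The algorithm does not need to know $h$. It relies on a lemma about agents who each own one object, where object $j$ belongs to agent $j$ and is worth $u_i(j)$ to agent $i$. Trading along cycles always leads to an object that nobody envies, but this object may still be with its original owner. The lemma provides an unenvied object whose recipient has strictly gained.

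\begin{lemma}
\label{lem:reassign}
Let $\tau$ be a nonempty finite set and let $u_i(j)$, $i,j\in\tau$, be real numbers. Suppose that for every $j$ there is an $i$ with $u_i(j)>u_i(i)$. Then in time $\Oh(|\tau|^3)$ one can find a permutation $\sigma$ of $\tau$ and an agent $k$ such that, with $c=\sigma(k)$,
\[
u_k(c)>u_k(k)\qquad\text{and}\qquad u_i(\sigma(i))\ge\max\{u_i(i),u_i(c)\}\quad\text{for all }i\in\tau .
\]
\end{lemma}
\begin{proof}
Let $G$ be the digraph on $\tau$ with an arc $i\to j$ whenever $u_i(j)>u_i(i)$. Let $Y$ be a strongly connected component of $G$ that no arc enters. We will choose $c$ in $Y$. The agents outside $Y$ then satisfy the required inequality by keeping their own objects.

Run top trading cycles on $Y$: every remaining agent points to a best remaining object, the agents on a resulting cycle take the objects they point to and leave, and this is repeated. Let $\rho$ be the permutation of $Y$ obtained, and let $c$ be an object taken in the last round. When agent $i$ left, both object $i$ and object $c$ were available. Therefore
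\begin{equation}
\label{eq:ttc}
u_i(\rho(i))\ge\max\{u_i(i),u_i(c)\}\qquad\text{for all } i\in Y.
\end{equation}
Put $E=\{i\in\tau:u_i(c)>u_i(i)\}$. This set is nonempty by assumption, and $E\subseteq Y$ because no arc enters $Y$. We now modify $\rho$ so that $c$ goes to a member of $E$.

Call $\rho^{-1}(j)$ the \emph{holder} of object $j$. Define a digraph $H$ on the objects of $Y$ as follows. If the holder $i$ of $j$ is not in $E$, there is an arc from $j$ to every $j'\in Y$ with $u_i(j')\ge u_i(i)$. Objects whose holder is in $E$ have no outgoing arcs. Let $R$ be the set of objects reachable from $c$ in $H$, including $c$, and let $I=\rho^{-1}(R)$.

Suppose that $I\cap E=\emptyset$. For each $i\in I$, the digraph $H$ then has arcs from $\rho(i)\in R$ to $i$ and to all out-neighbors of $i$ in $G[Y]$. The first fact gives $I\subseteq R$, so $I=R$ because the two sets have the same size. The second fact now shows that no arc of $G[Y]$ leaves $R$. Strong connectivity gives $I=R=Y$, which contradicts $\emptyset\ne E\subseteq Y$.

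Hence $H$ has a simple path $c=j_0,j_1,\dots,j_p$, possibly with $p=0$, such that the holder $k$ of $j_p$ is in $E$. For $s<p$ give $j_{s+1}$ to the holder of $j_s$, and give $c$ to $k$. All other agents of $Y$ keep their object under $\rho$, and~\eqref{eq:ttc} applies to them. For $s<p$ the holder $i$ of $j_s$ is not in $E$, so $u_i(j_{s+1})\ge u_i(i)\ge u_i(c)$. Finally, $u_k(c)>u_k(k)$ because $k\in E$. There are at most $|\tau|$ trading rounds, and each round and each graph search takes time $\Oh(|\tau|^2)$.
\end{proof}

\begin{algorithm}[t]
\caption{EF1 orientations for valuations of small height}
\label{alg:height}
\begin{algorithmic}[1]
\REQUIRE Valuations $\V_i$, sets $A_i$, a partial EF1 orientation $\pi$ (for example, the empty one)
\ENSURE An EF1 orientation
\WHILE{some item $a$ is unallocated}
\STATE For $i\in N_a$ put $u_i(i)=\V_i(\pi_i)$, and $u_i(j)=\V_i^-(\pi_j\cup\{a\})$ for $j\in N_a\setminus\{i\}$.
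\IF{some $c\in N_a$ has $u_i(c)\le u_i(i)$ for all $i\in N_a$}
\STATE Take this $c$, and let $\sigma$ be the identity on $N_a$.
\ELSE
\STATE Obtain $\sigma$, $k$ and $c=\sigma(k)$ from Lemma~\ref{lem:reassign} with $\tau=N_a$.
\ENDIF
\STATE Apply the insertion given by $\sigma$, $X_c=\{a\}$, and $X_j=\emptyset$ for $j\neq c$.
\ENDWHILE
\RETURN $\pi$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
We analyze Algorithm~\ref{alg:height}. First we check that each iteration constructs an insertion. In both branches, $u_i(\sigma(i))\ge\max\{u_i(i),u_i(c)\}$ for all $i\in N_a$. By Observation~\ref{obs:minus}(b),
\[
\V_i^-(\pi_j\cup\{a\})\ \le\ u_i(j)\ \le\ \V_i(\pi_j)\qquad\text{for all } i,j\in N_a,
\]
including $j=i$. Consequently
\[
\V_i(\pi_{\sigma(i)}\cup X_{\sigma(i)})\ \ge\ u_i(\sigma(i))\ \ge\ \max\bigl\{\V_i(\pi_i),\ \V_i^-(\pi_c\cup\{a\})\bigr\}.
\]
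For $j\ne c$ we have $X_j=\emptyset$ and $\V_i^-(\pi_j)\le\V_i(\pi_i)$, so~\eqref{eq:insertion} holds. By Observation~\ref{obs:apply}, $\pi$ remains a partial EF1 orientation and no agent's value ever decreases.

Call an iteration \emph{blocked} if it uses Lemma~\ref{lem:reassign}, and charge it to the agent $k$ returned by the lemma. Since $u_k(c)>u_k(k)$, we have $c\neq k$, and the set $B=\pi_c\cup\{a\}$ satisfies $\V_k^-(B)>\V_k(\pi_k)$. After the iteration, the value of $k$ is $\V_k(B)$. Let $B_1,B_2,\dots$ be these sets for the successive iterations charged to one agent $k$. As the value of $k$ never decreases, $\emptyset,B_1,B_2,\dots$ is a chain for $\V_k$. Hence there are at most $n(h-1)$ blocked iterations.

Every iteration allocates one item. Only blocked iterations release items, at most $m$ each. So the algorithm stops after at most $m+mn(h-1)\le mnh$ iterations, with all items allocated. In one iteration, the numbers $u_i(j)$ require at most $n\sum_j(|\pi_j|+1)\le n(m+n)$ queries. In a blocked iteration every agent of $N_a$ has a nonempty bundle, because $\V_i^-(\{a\})=0$. Thus $|N_a|\le\min\{m,n\}$, and Lemma~\ref{lem:reassign} takes time $\Oh(mn^2)$. The total time is $\Oh(mnh\cdot n(m+n)+nh\cdot mn^2)$, as claimed.
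\end{proof}

The height is a property of a single valuation. Different agents may therefore belong to different classes among those treated next, and the running time remains polynomial.

\subsection{Supermodular valuations and bounded curvature}
The height is small if every bundle contains an item that accounts for a noticeable share of its value.

\begin{definition}
For $\kappa\ge1$, a valuation $\V$ is \emph{$\kappa$-sensitive} if $\V^-(S)\le(1-1/\kappa)\V(S)$ for all $S\subseteq A$.
\end{definition}

Recall that $\V$ is \emph{supermodular} if the marginal value $\V(S\cup\{a\})-\V(S)$ of each item $a$ is nondecreasing in $S\subseteq A\setminus\{a\}$, and \emph{submodular} if it is nonincreasing. A submodular valuation has \emph{curvature} at most $\gamma$ if $\V(A)-\V(A\setminus\{a\})\ge(1-\gamma)\V(\{a\})$ for every item $a$.

\begin{corollary}
\label{cor:sensitive}
For monotone $\kappa$-sensitive valuations with integer values at most $U$, where $U\ge2$, an EF1 orientation can be computed in time $\Oh(mn^2(m+n)\,\kappa\log U)$. One may take
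\begin{enumerate}
\item[(i)] $\kappa=m$ for supermodular valuations;
\item[(ii)] $\kappa=m$ for pointwise minima of any finite number of nonnegative additive functions;
\item[(iii)] $\kappa=m/(1-\gamma)$ for submodular valuations of curvature at most $\gamma<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In a chain with at least two sets, $\V(S_2)\ge1$ and $\V(S_t)<\V^-(S_{t+1})\le e^{-1/\kappa}\V(S_{t+1})$. So the height is at most $2+\kappa\ln U$, and Theorem~\ref{thm:height} applies.

For the three classes, fix $S\ne\emptyset$ and put $\delta_a=\V(S)-\V(S\setminus\{a\})$. We need an item $a\in S$ with $\delta_a\ge\V(S)/\kappa$. In (i), adding the items of $S$ one by one shows that $\V(S)\le\sum_{a\in S}\delta_a$. In (ii), let $w$ be an additive function that attains the minimum at $S$. Then $\delta_a\ge w(\{a\})$, so again $\V(S)\le\sum_{a\in S}\delta_a$. In (iii), submodularity gives $\delta_a\ge(1-\gamma)\V(\{a\})$ and $\V(S)\le\sum_{a\in S}\V(\{a\})$. In each case the item with the largest $\delta_a$ works.
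\end{proof}

\subsection{Few additive features}
Suppose next that an agent judges a bundle by a few totals, such as its price and its weight. Formally, let $\V(S)=g(w(S))$, where $w=(w_1,\dots,w_\ell)$ consists of nonnegative additive functions and $g\colon\mathbb R_{\ge0}^\ell\to\mathbb R_{\ge0}$ satisfies $g(0)=0$. We assume that $g$ is nondecreasing and \emph{quasi-concave}, meaning that every set $\{z:g(z)\ge t\}$ is convex. We then say that $\V$ has \emph{$\ell$ features}. Sums of $\ell$ budget-additive functions and products of $\ell$ additive functions are examples. Both $g$ and $w$ may depend on the agent, and the algorithm need not know them.

\begin{corollary}
\label{cor:features}
For every constant $\ell$, if each valuation has at most $\ell$ features, then an EF1 orientation can be computed in time $\Oh(mn^2(m+n)(m^2\log m)^\ell)$.
\end{corollary}
\begin{proof}
For $S\neq\emptyset$, the average of the vectors $w(S\setminus\{a\})$ over $a\in S$ is $(1-1/|S|)\,w(S)$. Quasi-concavity and monotonicity of $g$ give $\V^-(S)\le g(e^{-1/m}w(S))$.

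Let the \emph{signature} of $S$ be the vector with entries $\lfloor m\ln w_p(S)\rfloor$, $p=1,\dots,\ell$, where an entry is $-\infty$ if $w_p(S)=0$. If two sets $S_s,S_t$ of a chain with $s<t$ had the same signature, then $w(S_s)\ge e^{-1/m}w(S_t)$ in every coordinate. This would give $\V(S_s)\ge\V^-(S_t)>\V(S_{t-1})\ge\V(S_s)$, which is impossible. So the height is at most the number of signatures.

A positive value $w_p(S)$ lies between $w_p(\{a\})$ and $m\,w_p(\{a\})$ for some item $a$. Each entry of the signature therefore has at most $1+m(m\ln m+2)$ possible values, and Theorem~\ref{thm:height} gives the bound.
\end{proof}

\section{EF1 orientations for few agents}
\label{sec:lists}
We now allow arbitrary monotone valuations. Call an agent list \emph{large} if it has at least four members, and \emph{small} if it has two or three. A family of sets is \emph{laminar} if any two of its members are disjoint or nested. With at most four agents there is at most one large list, so the hypothesis of the next theorem holds automatically.

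\begin{theorem}
\label{thm:lists}
Suppose that the valuations are monotone and the large agent lists form a laminar family. Let $d\ge1$ be such that any two agents belong together to at most $d$ different lists. Then an EF1 orientation can be computed in time $(mn)^{\Oh(d^2)}$, which is polynomial for every fixed $n$. For all monotone instances with three agents the time is $\Oh(m^2)$, and for all monotone instances with four agents it is $\Oh(m^7)$.
\end{theorem}

\subsection{Inserting a sequence of items}
Envy-cycle elimination~\citep{Lipton} produces strict insertions, as follows. While there is a cycle of agents of $\tau$ in which each strictly prefers the bundle of the next, pass the bundles along the cycle. Each such step reduces the number of envious pairs. When no cycle is left, some bundle is envied by no agent of $\tau$. Add any remaining item of $P$ to any such bundle, and repeat. No item is released during this process. The bundles stay EF1 among $\tau$, values never decrease, and an agent who changes bundle strictly gains. At every moment we therefore have a strict insertion of the items added so far. The time is $|P|$ times a polynomial in $|\tau|$. Throughout, bundle $j$ means the bundle that grew from $C_j$, whoever holds it.

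With two agents and a sequence of items, we can serve bundle $1$ from the front of the sequence and bundle $2$ from the back. Then $X_1$ is a prefix and $X_2$ is a suffix. The next lemma is the counterpart for three agents, where the position of the middle interval is not known in advance.

\begin{lemma}
\label{lem:three}
Let agents $1,2,3$ with monotone valuations hold bundles $C_1,C_2,C_3$ that are EF1 among them, and let $g_1,\dots,g_q$ be a sequence of $q\ge1$ further items. There is a strict insertion of these items with
\[
X_1=\{g_1,\dots,g_s\},\qquad X_2=\{g_{s+1},\dots,g_t\},\qquad X_3=\{g_{t+1},\dots,g_q\}
\]
for some $0\le s\le t\le q$. It can be found in time $\Oh(q^2)$.
\end{lemma}
\begin{proof}
\textbf{Step 1: making bundle 2 unenvied.}
Run envy-cycle elimination, serving bundle $1$ from the front and bundle $3$ from the back. Stop as soon as the items run out or nobody envies bundle $2$. In the first case we are done, with $X_2=\emptyset$. In the second case, rename the agents so that agent $j$ holds bundle $j$. It suffices to prove the lemma for the current bundles and the remaining items, because two successive strict insertions form a strict insertion. We may thus assume that
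\begin{equation}
\label{eq:unenvied}
\V_i(C_2)\le\V_i(C_i)\qquad\text{for } i=1,2,3 .
\end{equation}

\textbf{Step 2: the choices of the agents.}
Add dummy items $g_0$ and $g_{q+1}$ that affect no value. Place $g_p$ at position $2p+1$ of the segment $[0,K]$, where $K=2q+4$. A point of the triangle $\Delta=\{(x,y):0\le x\le y\le K\}$ describes the positions of two knives. For an integer point $z=(x,y)$ of $\Delta$, let $I_1(z)$, $I_2(z)$ and $I_3(z)$ be the sets of items strictly to the left of $x$, strictly between $x$ and $y$, and strictly to the right of $y$. An item at the position of a knife is \emph{covered} and belongs to none of these sets.

Index $j$ is \emph{available} to agent $i$ at $z$ if $j=i$ or $I_j(z)\ne\emptyset$. Agent $i$ \emph{chooses} an available $j$ that maximizes $\V_i(C_j\cup I_j(z))$. Ties are broken in favor of $j=i$, and otherwise in favor of the smaller index. Put $f_{ij}(z)=1$ if $i$ chooses $j$ at $z$, and $f_{ij}(z)=0$ otherwise.

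Cut $\Delta$ into small triangles along the lines on which $x$, $y$ or $y-x$ is an integer. Extend each $f_{ij}$ linearly over every small triangle, and let $f_j=\sum_i f_{ij}$. Then $\sum_jf_{ij}=1$ and $f_1+f_2+f_3=3$ throughout $\Delta$.

\textbf{Step 3: finding compatible choices.}
The barycentric coordinates on $\Delta$ are $(\lambda_1,\lambda_2,\lambda_3)=(x,y-x,K-y)/K$. We use the theorem of \citet{KKM}: if $F_1,F_2,F_3\subseteq\Delta$ are closed and every point lies in some $F_j$ for which its coordinate $\lambda_j$ is positive, then the three sets have a common point.

Take $F_j=\{z:f_j(z)\ge1\}$. At the integer points of the side $\lambda_j=0$ the set $I_j$ is empty, so only agent $j$ can choose $j$. Hence $f_j\le1$ on that whole side. For any point, let $S=\{j:\lambda_j>0\}$. Then $\sum_{j\in S}f_j\ge3-(3-|S|)=|S|$, so the point lies in $F_j$ for some $j\in S$.

The theorem gives a point $z^*$ with $f_1(z^*)=f_2(z^*)=f_3(z^*)=1$. The matrix $(f_{ij}(z^*))$ is doubly stochastic. By the Birkhoff--von Neumann theorem, there is a permutation $\sigma$ with $f_{i\sigma(i)}(z^*)>0$ for all $i$. Let $T$ be a small triangle containing $z^*$. Then
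\begin{equation}
\label{eq:choices}
\text{every agent $i$ chooses $\sigma(i)$ at some vertex $z_i$ of $T$.}
\end{equation}
The vertices $z_i$ need not be distinct. Only~\eqref{eq:choices} is used below, and suitable $T$, $\sigma$ and $z_1,z_2,z_3$ can be found by inspecting all $\Oh(q^2)$ small triangles.

\textbf{Step 4: rounding.}
We partition $g_0,\dots,g_{q+1}$ into possibly empty intervals $J_1,J_2,J_3$, in this order, such that
\begin{equation}
\label{eq:round}
I_{\sigma(i)}(z_i)\subseteq J_{\sigma(i)}\qquad\text{and}\qquad |J_j\setminus I_j(z_i)|\le1\qquad\text{for all } i,j .
\end{equation}
The triangle $T$ lies in a square $[x,x+1]\times[y,y+1]$ with integers $x\le y$. Let $\bar x$ and $\bar y$ be the even members of $\{x,x+1\}$ and $\{y,y+1\}$, and let $a$ and $b$ be the items at the respective odd members. We have $\bar x\le\bar y$, and the sets $\bar I_j=I_j(\bar x,\bar y)$ partition the items. At any vertex $z$ of $T$, only $a$ and $b$ can be covered, and $I_j(z)$ is $\bar I_j$ without the covered items. So $J_j=\bar I_j$ satisfies~\eqref{eq:round}, unless $a\ne b$ and both lie in the same set $\bar I_j$.

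Consider this remaining case. Item $b$ lies at least two positions to the right of $a$, so $b\notin\bar I_1$ and $a\notin\bar I_3$. Thus $a$ and $b$ are the first and last items of $\bar I_2$, and $(\bar x,\bar y)=(x,y+1)$. Moreover, $I_1(z)=\bar I_1$ and $I_3(z)=\bar I_3$ at every vertex $z$ of $T$. Let $k=\sigma^{-1}(2)$ and put
\[
J_2=I_2(z_k),\qquad J_1=\bar I_1\cup(\{a\}\setminus J_2),\qquad J_3=\bar I_3\cup(\{b\}\setminus J_2).
\]
The inclusions in~\eqref{eq:round} hold, and so do the size bounds for $j=1,3$. The bound for $j=2$ could fail only if $z_k$ covers neither $a$ nor $b$ while some $z_i$ covers both. This means $z_k=(x,y+1)$ and $z_i=(x+1,y)$. The distances between the two knives at these points differ by $2$, so the points are not vertices of one small triangle. This proves~\eqref{eq:round}.

\textbf{Step 5: verification.}
Let $X_j$ be $J_j$ without the dummy items, and put $\theta_i=\V_i(C_{\sigma(i)}\cup I_{\sigma(i)}(z_i))$. By~\eqref{eq:round}, and because index $i$ is always available to agent $i$,
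\[
\V_i(C_{\sigma(i)}\cup X_{\sigma(i)})\ \ge\ \theta_i\ \ge\ \V_i(C_i\cup I_i(z_i))\ \ge\ \V_i(C_i).
\]
If $\sigma(i)\ne i$, the middle inequality is strict by the tie-breaking rule. It remains to show that $\V_i^-(C_j\cup X_j)\le\theta_i$ for all $i,j$.

If $X_j=\emptyset$, this follows from $\V_i^-(C_j)\le\V_i(C_i)$. Let $X_j\ne\emptyset$. By~\eqref{eq:round} and Observation~\ref{obs:minus}(b),
\[
\V_i^-(C_j\cup X_j)\le\V_i(C_j\cup I_j(z_i)).
\]
If $j$ is available to $i$ at $z_i$, the right-hand side is at most $\theta_i$ by~\eqref{eq:choices}. Otherwise $I_j(z_i)=\emptyset$, so by~\eqref{eq:round} the interval $J_j$ consists of a single item, which is not a dummy. A nonempty $J_1$ contains $g_0$ and a nonempty $J_3$ contains $g_{q+1}$, so $j=2$. The right-hand side is then $\V_i(C_2)$, which is at most $\V_i(C_i)\le\theta_i$ by~\eqref{eq:unenvied}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lists}}
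The \emph{pile} of agent $i$ in a group $A^\tau$ is the set $\pi_i\cap A^\tau$. For every small list $\tau$, fix a linear order of $A^\tau$ and close it into a circle. An \emph{arc} is a set of consecutive items on this circle, possibly empty or the whole circle. Each group has at most $m^2+1$ arcs. We maintain the following invariant.

\begin{quote}
$(\ast)$ For every small list $\tau$, the group $A^\tau$ can be partitioned into $|\tau|$ arcs, each of which is either entirely unallocated or equal to the pile of some agent. If $|\tau|=2$, the arcs are a prefix and a suffix of the linear order.
\end{quote}

The empty orientation satisfies $(\ast)$. Algorithm~\ref{alg:lists} works in \emph{rounds}, each of which \emph{fills} one group by allocating all of its unallocated items.

\begin{algorithm}[t]
\caption{EF1 orientations when the large lists are laminar}
\label{alg:lists}
\begin{algorithmic}[1]
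\REQUIRE Valuations $\V_i$ and sets $A_i$
\ENSURE An EF1 orientation
\STATE Let $\pi_i=\emptyset$ for all $i\in N$.
\WHILE{some group $A^\tau$ has a nonempty set $P$ of unallocated items}
\STATE Find a strict insertion of $P$ into $(\pi_j)_{j\in\tau}$ by Lemma~\ref{lem:invariant}, and apply it.
\ENDWHILE
\RETURN $\pi$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:invariant}
Let $\pi$ be a partial EF1 orientation that satisfies $(\ast)$, and let $P\ne\emptyset$ be the set of all unallocated items of a group $A^\tau$. In polynomial time one can find a strict insertion of $P$ whose application preserves $(\ast)$. For fixed $n$, the time is $\Oh(m^2)$ if $|\tau|=3$ and $\Oh(m)$ otherwise.
\end{lemma}
\begin{proof}
Consider first a group other than $A^\tau$. When any insertion of $P$ is applied, each pile of this group stays with its owner, passes whole to another agent, or is released whole. No two of its piles are merged. So $(\ast)$ is preserved for this group, and only $A^\tau$ needs attention.

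If $\tau$ is not small, we use envy-cycle elimination. If $\tau$ is small, then at least one of the $|\tau|$ arcs is nonempty and unallocated. Hence some agent of $\tau$ has an empty pile.

If $|\tau|=2$, then $P$ is a prefix or a suffix. Name the agents so that the pile of agent $1$ consists of the items before $P$ and the pile of agent $2$ consists of the items after $P$. Run envy-cycle elimination, serving bundle $1$ from the front of $P$ and bundle $2$ from the back. The new piles are a prefix and the complementary suffix.

If $|\tau|=3$, then $P$ is a union of some of the three arcs. It is therefore an arc itself, since the union of two of them is the complement of the third. List it as $g_1,\dots,g_q$ along the circle. Let agent $2$ be an agent with an empty pile. The other two piles are arcs that partition $A^\tau\setminus P$. We can thus name their owners so that the pile of agent $1$, if nonempty, ends just before $g_1$, and the pile of agent $3$, if nonempty, starts just after $g_q$. Now use Lemma~\ref{lem:three}. The set $X_1$ extends the first pile to an arc, $X_2$ is an arc, and $X_3$ extends the third pile to an arc. These three arcs are the new piles, and they partition $A^\tau$.
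\end{proof}

By Observation~\ref{obs:apply}, Algorithm~\ref{alg:lists} maintains a partial EF1 orientation, and no agent's value decreases. It remains to bound the number of rounds.

We say that a round contains the \emph{move} $(i,j)$ if its permutation has $\sigma(i)=j\ne i$. After such a move the bundle of $i$ is a subset of $A_i\cap A_j$. Since the insertions are strict, the value of $i$ has strictly increased. Hence the number of moves $(i,j)$ is at most the number of different bundles that $i$ holds just after these moves.

The \emph{level} of a move $(i,j)$ is the number of large lists that contain both $i$ and $j$. It is at most $d$. Consider any finite initial part of the execution. Let $M_p$ be the number of its moves of level at most $p$, with $M_{-1}=0$.

\begin{lemma}
\label{lem:count}
Let $Q=1+n^3(d+1)(m^2+1)^d$. Then $M_p+1\le Q\,(M_{p-1}+1)$ for $p=0,\dots,d$.
\end{lemma}
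\begin{proof}
Fix a pair $(i,j)$ of level $p$. Let $\mathcal L$ be the set of the $p$ large lists that contain $i$ and $j$, and let $W$ be the union of their groups.

We first show that at most $M_{p-1}$ rounds release an item of $W$. An item with list $\tau\in\mathcal L$ can be released only by a move $(i',j')$ with $j'\in\tau$ and $i'\notin\tau$. Any large list that contains $i'$ and $j'$ meets $\tau$ and is not a subset of $\tau$. By laminarity it strictly contains $\tau$, and so it belongs to $\mathcal L\setminus\{\tau\}$. The move $(i',j')$ therefore has level at most $p-1$.

A group is filled again only after one of its items has been released. So each group $A^\tau$ with $\tau\in\mathcal L$ is filled at most $M_{p-1}+1$ times. A round that neither fills such a group nor releases an item of $W$ merely permutes the sets $\pi_k\cap W$, $k\in N$. The unordered family of these sets therefore takes at most
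\[
1+M_{p-1}+p(M_{p-1}+1)=(p+1)(M_{p-1}+1)
\]
different values. In particular, $\pi_i\cap W$ takes at most $n(d+1)(M_{p-1}+1)$ different values.

Just after a move $(i,j)$, the set $\pi_i\setminus W$ lies in the groups of the at most $d$ small lists that contain $i$ and $j$. By $(\ast)$, it consists of one arc from each of them. So there are at most $n(d+1)(M_{p-1}+1)(m^2+1)^d$ moves $(i,j)$. Summing over the at most $n^2$ pairs of level $p$ gives $M_p-M_{p-1}\le(Q-1)(M_{p-1}+1)$.
\end{proof}

By Lemma~\ref{lem:count}, there are fewer than $Q^{d+1}$ moves in total. A round without a move fills a group and releases nothing, so the number of consecutive such rounds is at most the number of groups, which is at most $m$. The algorithm thus stops after at most $(m+1)Q^{d+1}$ rounds and returns an EF1 orientation. Each round takes polynomial time, which gives the bound $(mn)^{\Oh(d^2)}$. For fixed $n$ this is polynomial, since we can take $d\le2^n$.

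For $n\in\{3,4\}$ we count more carefully. Items that are relevant to all agents are never released. Their group is filled at most once, so only $\Oh(1)$ different piles ever occur in it. There are at most $15$ groups, so the number of rounds is at most a constant times one plus the number of moves.

For $n=4$, two agents share, apart from $N$, at most two lists of size three and one list of size two. These allow $\Oh(m^2)$, $\Oh(m^2)$ and $\Oh(m)$ different piles, respectively. Hence there are $\Oh(m^5)$ moves and $\Oh(m^5)$ rounds, and the time is $\Oh(m^7)$.

For $n=3$, two agents share, apart from $N$, at most one list, which has size two. Hence there are $\Oh(m)$ rounds. At most one of them takes time $\Oh(m^2)$, and each of the others takes time $\Oh(m)$. This completes the proof of Theorem~\ref{thm:lists}.\qed

\section{Discussion and Open Problems}
\label{sec:discussion}
Whether EF1 orientations can be computed in polynomial time for all monotone instances is still open. Our results narrow down where a hard family of instances could lie. It must contain valuations of superpolynomial height. If its number of agents is bounded, it must also contain two lists of at least four agents that intersect without being nested. The smallest such pattern has five agents and the lists $\{1,2,3,4\}$ and $\{2,3,4,5\}$.

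The invariant of Section~\ref{sec:lists} does not extend directly to this pattern. Among three arcs of a circle, a released arc touches both of the others, so either can grow into it. Among four arcs this fails, and repeated refilling may break a pile into many pieces. Is there another small family of partitions that is preserved by refilling?

It would also be interesting to remove the curvature bound in Corollary~\ref{cor:sensitive}, starting with weighted coverage or gross substitutes valuations. Removing the factor $\log U$ for supermodular valuations, on the other hand, would give a polynomial query bound for the whole problem. Indeed, for a monotone integer valuation $\V_i$, the valuation $S\mapsto 2^{(m+1)\V_i(S)+|S\cap A_i|}-1$ is supermodular, because each relevant item at least doubles the power of two. It has the same relevant items and preserves every strict preference of $\V_i$. An EF1 orientation for the new valuations is therefore EF1 for the original ones.

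\end{document}
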